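# A maximum principle for mixed constraints with convexity replaced by the absence of a pointwise duality gap

Claude

*Autonomous unpublished manuscript*

For optimal control problems with mixed equality constraints, we prove a maximum principle in which the Hamiltonian is maximized over the whole control set. This form of the principle is known under an interiority hypothesis together with convexity of the joint range of the dynamics and the constraint function. We keep interiority, realized by integrably bounded velocities. In place of convexity we assume that, near the optimal trajectory, the feasible velocity sets are compact and integrably bounded and the pointwise maximization problem has no duality gap. The data are Lipschitz in the state. The endpoint set may be any subsmooth set, for instance a convex one. It may be an arbitrary closed set if the right endpoint is free, or if no nonzero adjoint arc makes the Hamiltonian independent of the control. A converse for autonomous systems with compact control sets shows that the condition on the gap cannot be omitted.

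*Keywords:* optimal control; maximum principle; mixed constraints; duality gap; nonconvex velocity sets.

## 1. Introduction

We study the problem

\[
(P)\qquad
\begin{cases}
\text{Minimize } h(x(0),x(T))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[0,T],\\
0=b(t,x(t),u(t)) & \text{a.e. } t\in[0,T],\\
u(t)\in U(t) & \text{a.e. } t\in[0,T],\\
(x(0),x(T))\in C,
\end{cases}
\]

in which \(x\), \(u\) and \(b\) take values in \(\mathbb R^n\), \(\mathbb R^m\) and \(\mathbb R^k\). A *process* is a pair \((x,u)\), with \(x\) absolutely continuous and \(u\) measurable, that satisfies the three pointwise constraints. It is *admissible* if its endpoints lie in \(C\). An admissible process \((\bar x,\bar u)\) is a *strong local minimizer* if no admissible process with \(\|x-\bar x\|_\infty\) sufficiently small has lower cost. We put \(\bar z=(\bar x(0),\bar x(T))\) and

\[
H(t,x,p,q,u)=p\cdot f(t,x,u)+q\cdot b(t,x,u).
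\]

For smooth \(f\) and \(b\), the rule that interests us provides an arc \(p\), an integrable function \(q\) and a number \(\lambda\ge0\), with \((p,\lambda)\ne0\), such that

\[
-\dot p=H_x(t,\bar x,p,q,\bar u),\qquad (p(0),-p(T))\in N_C(\bar z)+\lambda\partial h(\bar z),
\]
\[
H(t,\bar x,p,q,\bar u)=\max_{u\in U(t)}H(t,\bar x,p,q,u).\tag{1.1}
\]

The maximum in (1.1) includes controls that violate the mixed constraint. This matters when \(\nabla_ub\) loses rank, since those controls may then be the only source of information about \(q\).

Under a rank condition, or under the weaker qualifications of Clarke & de Pinho (2010) and Li & Ye (2018), one obtains a maximum condition over controls that satisfy the constraint. Condition (1.1) can fail even with full rank (de Pinho & Vinter, 1997). Following Schwarzkopf (1976), de Pinho, Vinter & Zheng (2001) derived (1.1) for nonsmooth dynamics and closed \(C\) from two hypotheses: the set \(b(t,\bar x(t),U(t))\) contains a fixed ball about the origin, and

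\[
G(t,x)=\{(f(t,x,u),b(t,x,u)):u\in U(t)\}
\]

is convex. Related and more general rules are due to Devdariani & Ledyaev (1999) and Clarke, Ledyaev & de Pinho (2011). To our knowledge, all results of this kind retain a convexity hypothesis on the joint range. The recent work of Dmitruk & Osmolovskii (2022), Becerril & Cortez (2026) and Moreira & de Oliveira (2026) weakens or removes regularity, but it concerns weak principles, with stationarity in place of (1.1).

Our starting point is the weak duality inequality

\[
\sup\{p\cdot f(t,x,u):u\in U(t),\ b(t,x,u)=0\}\ \le\ \inf_{q\in\mathbb R^k}\ \sup_{u\in U(t)}H(t,x,p,q,u).\tag{1.2}
\]

Condition (1.1) forces equality here at \((t,\bar x(t),p(t))\). We show that equality in (1.2), for all \(p\) and all \(x\) near \(\bar x(t)\), can replace convexity. We assume that the feasible velocity sets are compact and integrably bounded, and that one of three conditions on the endpoint set or the adjoint arcs holds (Theorem 3.1). Proposition 3.2 is a converse for autonomous systems. There is no gap, for example, when \(f\) and a scalar \(b\) are quadratic forms in a control on the unit sphere, with \(b\) indefinite. For such systems the feasible velocity set need be neither convex nor pseudo-Lipschitz in the state.

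The proof compares \((P)\) with a convexified problem. If convexification lowers the cost, a fixed point argument produces an abnormal multiplier. The link between relaxation gaps and abnormality is due to Warga (see Warga, 1983; Palladino & Vinter, 2014). Necessary conditions for nonconvex inclusions in terms of selections of the convex hull go back to Kaśkosz & Łojasiewicz (1985); see also Zhu (1996). The difficulty here is that the controls being averaged violate the mixed constraint, so one cannot chatter between them. We chatter instead between extreme points of a section of \(\operatorname{co}G\), while computing the adjoint inclusion from the original controls.

## 2. Preliminaries

We write \(B\) for the closed Euclidean unit ball, \(d_S\) or \(d(\cdot,S)\) for the distance to \(S\), and \(\operatorname{ext}K\) for the set of extreme points of \(K\). The symbols \(N_S\) and \(\partial\) denote the limiting normal cone and the limiting subdifferential. For a Lipschitz function, \(\operatorname{co}\partial\) is Clarke's generalized gradient. We use their calculus, Ekeland's principle and the measurable selection and projection theorems freely (see Vinter, 2000; Castaing & Valadier, 1977).

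**Definition 2.1** (Aussel, Daniilidis & Thibault, 2005). A closed set \(C\) is *subsmooth* at \(\bar z\in C\) if, for each \(\gamma>0\),
\[
\xi\cdot(z'-z)\le\gamma|\xi||z'-z|
\]
for all \(z,z'\in C\) sufficiently close to \(\bar z\) and all \(\xi\in N_C(z)\).

Closed convex sets are subsmooth. So are sets described by \(C^1\) equations and inequalities that satisfy the Mangasarian–Fromovitz condition.

**Lemma 2.2** Let \(C\) be subsmooth at \(\bar z\). If \(z_j\notin C\), \(z_j\to\bar z\), \(\zeta_j\in\operatorname{co}\partial d_C(z_j)\) and \(\zeta_j\to\zeta\), then \(\zeta\in N_C(\bar z)\) and \(|\zeta|=1\).

*Proof.* For \(z\notin C\), the set \(\partial d_C(z)\) consists of the unit normals \((z-\pi)/d_C(z)\), where \(\pi\) is a nearest point to \(z\) in \(C\). Two of them satisfy \(\pi_2-\pi_1=d_C(z)(\xi_1-\xi_2)\). For \(z\) near \(\bar z\), adding the inequalities of Definition 2.1 at \(\pi_1\) and \(\pi_2\) gives \(|\xi_1-\xi_2|\le2\gamma\). Thus \(\zeta_j\) differs by \(o(1)\) from a unit normal at a point tending to \(\bar z\). □

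A subset of \(L^1=L^1([0,T];\mathbb R^n)\) is *decomposable* if, together with \(v\) and \(v'\), it contains every function equal to \(v\) on a measurable set and to \(v'\) elsewhere.

**Theorem 2.3** (Fryszkowski, 1983). A lower semicontinuous multifunction from a compact metric space to \(L^1\), with nonempty closed decomposable values, has a continuous selection.

The selection can be prescribed at one point, since shrinking one value to a singleton preserves the hypotheses.

Put \(\|v\|_w=\max_t|\int_0^tv|\). The next lemma belongs to the known theory of extreme selections (see Tolstonogov, 1996). We prove the version that we need.

**Lemma 2.4** Let \(K(t,x)\subset c(t)B\), with \(c\) integrable, be nonempty, compact and convex, measurable in \(t\) and Hausdorff continuous in \(x\). Let \(X\) be a compact metric space. Suppose that \(z\mapsto y_z\in C([0,T];\mathbb R^n)\) and \(z\mapsto w_z\in L^1\) are continuous on \(X\), and that \(w_z(t)\in K(t,y_z(t))\) a.e. Then for each \(\eta>0\) there is a continuous map \(z\mapsto v_z\in L^1\) such that
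\[
v_z(t)\in\operatorname{cl}\operatorname{ext}K(t,y_z(t))\ \text{ a.e.},\qquad \|v_z-w_z\|_w\le\eta .
\]

*Proof.* Suppose that compact convex sets \(K_j\) converge to \(K\). Every Hausdorff cluster point of \(\operatorname{cl}\operatorname{ext}K_j\) has convex hull \(K\), and hence contains \(\operatorname{ext}K\). So \(K\mapsto d(v,\operatorname{ext}K)\) is upper semicontinuous for each \(v\). In particular, \(t\mapsto\operatorname{cl}\operatorname{ext}K(t,y_z(t))\) is measurable. Its set \(\Gamma(z)\) of measurable selections is nonempty, closed and decomposable. By dominated convergence, \(\Gamma\) is lower semicontinuous.

Fix \(z_0\). An integrably bounded, compact-valued measurable multifunction has the same integral as its convex hull (Aumann, 1965). Applying this on each interval of a fine partition, we find \(v\in\Gamma(z_0)\) with \(\|v-w_{z_0}\|_w<\eta/2\). A continuous selection of \(\Gamma\) through \(v\) satisfies the corresponding inequality near \(z_0\). By compactness, there are finitely many continuous selections \(v^j\) and a partition of unity \(\chi_j\) such that
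\[
\Big\|\sum_j\chi_j(z)v^j_z-w_z\Big\|_w\le\eta/2\qquad(z\in X).
\]

Cut \([0,T]\) into \(N\) equal intervals. Cut each of these into consecutive pieces with lengths proportional to the numbers \(\chi_j(z)\), and let \(v_z=v_z^j\) on the \(j\)th pieces. Then \(v_z\in\Gamma(z)\), and \(z\mapsto v_z\) is continuous because the cut points move continuously.

Finally, \(\|v_z-\sum_j\chi_j(z)v_z^j\|_w\to0\) uniformly in \(z\) as \(N\to\infty\). This is clear, uniformly in the weights, if the \(v^j_z\) are replaced by fixed continuous functions of \(t\). Such a replacement changes the expression by at most the sum of the \(L^1\) distances, and each compact set \(\{v^j_z:z\in X\}\) has arbitrarily fine finite nets of continuous functions. □

## 3. Main results

The feasible velocities and their convexified counterpart are

\[
F(t,x)=\{v:(v,0)\in G(t,x)\},\qquad K(t,x)=\{v:(v,0)\in\operatorname{co}G(t,x)\}.
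\]

We always have \(\operatorname{co}F\subset K\). The following hypotheses involve a process \((\bar x,\bar u)\), a number \(\epsilon>0\) and an integrable function \(c\).

**H1.** The graph of \(U\) is \(\mathcal L\times\mathcal B\) measurable, and so are \(f(\cdot,x,\cdot)\) and \(b(\cdot,x,\cdot)\) for every \(x\).

**H2.** For a.e. \(t\) and every \(u\in U(t)\), the maps \(f(t,\cdot,u)\) and \(b(t,\cdot,u)\) are Lipschitz on \(\bar x(t)+\epsilon B\), with constants \(L_f(t)\) and \(L_b\). The function \(L_f\) is integrable.

**H3.** For some \(\delta>0\) and a.e. \(t\),
\[
\delta B\subset\operatorname{co}\{b(t,\bar x(t),u):u\in U(t),\ |f(t,\bar x(t),u)|\le c(t)\}.
\]

**H4.** The set \(C\) is closed and \(h\) is Lipschitz near \(\bar z\).

**H5.** For a.e. \(t\) and every \(x\in\bar x(t)+\epsilon B\), the set \(F(t,x)\) is a compact subset of \(c(t)B\), and equality holds in (1.2) for every \(p\).

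Under H2 and H3, with \(\epsilon\) small, the origin is interior to \(\operatorname{co}b(t,x,U(t))\) throughout the tube; see (4.1). By convex duality, the right side of (1.2) is then the support function of \(K(t,x)\). For compact \(F(t,x)\), the equality in H5 is therefore equivalent to

\[
K(t,x)=\operatorname{co}F(t,x).\tag{3.1}
\]

Let \(Q(t,p)\) be the set of those \(q\) for which \(\bar u(t)\) maximizes \(H(t,\bar x(t),p,q,\cdot)\) over all of \(U(t)\), and put

\[
A(t,p)=\operatorname{co}\bigcup_{q\in Q(t,p)}\partial_xH(t,\bar x(t),p,q,\bar u(t)).
\]

An *adjoint arc* is an absolutely continuous \(p\) such that \(Q(t,p(t))\neq\emptyset\) and \(-\dot p(t)\in A(t,p(t))\) a.e. We call it *flat* if, for a.e. \(t\), some \(q\) makes \(H(t,\bar x(t),p(t),q,\cdot)\) constant on \(U(t)\).

**THEOREM 3.1 (Maximum principle)** Let \((\bar x,\bar u)\) be a strong local minimizer for \((P)\), and assume H1–H4. Assume also one of the following:

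- (a) H5 holds and \(C\) is subsmooth at \(\bar z\).
- (b) H5 holds and \(C=C_0\times\mathbb R^n\).
- (c) H5 holds and the only flat adjoint arc is zero.
- (d) \(F(t,x)=K(t,x)\) for a.e. \(t\) and all \(x\in\bar x(t)+\epsilon B\).

Then there are an absolutely continuous \(p\) and a number \(\lambda\ge0\) such that

- (i) \(\|p\|_\infty+\lambda=1\);
- (ii) \(Q(t,p(t))\ne\emptyset\) a.e.;
- (iii) \(-\dot p(t)\in A(t,p(t))\) a.e.;
- (iv) \((p(0),-p(T))\in N_C(\bar z)+\lambda\partial h(\bar z)\).

If \(b(t,\cdot,\bar u(t))\) is \(C^1\) near \(\bar x(t)\) for a.e. \(t\), there is an integrable \(q\) such that, a.e., (1.1) holds and
\[
-\dot p(t)\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),q(t),\bar u(t)).\tag{3.2}
\]

The new content lies in cases (a)–(c). Case (d) holds whenever \(G\) is convex. It recovers the theorem of de Pinho, Vinter & Zheng (2001), once that theorem is read with the integrability requirement in H3 (see Example 4).

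The condition on flat arcs in (c) holds, for instance, if \(\operatorname{co}G(t,\bar x(t))\) has interior for a set of times of positive measure. A flat arc then vanishes at some time, and hence everywhere by (4.2) below.

We do not know whether H1–H5 suffice for every closed \(C\). Fixed point arguments meet a known obstruction with general closed sets (Bressan, 2007).

The next result shows that a gap destroys the rule for some cost that is linear in the velocity.

**PROPOSITION 3.2** Let \(U\) be a fixed compact set. Let \(f\) and \(b\) be independent of \(t\), continuous, and Lipschitz in \(x\) uniformly in \(u\). Suppose that \(0\in\operatorname{int}\operatorname{co}b(x_0,U)\), that some process starts at \(x_0\), and that (1.2) is strict at \((x_0,p_0)\). Then, for every sufficiently small \(T\), there is \(a\in L^2([0,T];\mathbb R^n)\) with the following property. The problem of minimizing \(-\int_0^Ta\cdot\dot x\,dt\) over processes with \(x(0)=x_0\), written in the form \((P)\) by adding a state, has a global minimizer at which H1–H4 hold but (i)–(iv) cannot be satisfied.

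*Proof.* The velocities of the processes starting at \(x_0\) form a nonempty bounded subset of \(L^2\). It is closed because \(F\) has closed graph. The linear functionals that attain their supremum on a nonempty closed bounded subset of a Hilbert space are dense (Stegall, 1978). We can therefore choose \(a\), with \(\|a-p_0\|_{L^2}\le T\), for which a minimizer \(\bar x\) exists. For small \(T\) we have \(\|\bar x-x_0\|_\infty=O(T)\), and H1–H4 hold with \(\delta\) independent of \(T\).

Suppose that (i)–(iv) hold along a sequence \(T\downarrow0\). The costate of the added state \(\int_0^t a\cdot\dot x\) is the constant \(\lambda\). The remaining costate \(p\) satisfies \(p(T)=0\), and the Hamiltonian is \((p+\lambda a)\cdot f+q\cdot b\). Interiority bounds every \(q\in Q\), and hence \(\dot p\), by a fixed multiple of \(|p+\lambda a|\). Thus \(\lambda\neq0\), and we rescale to \(\lambda=1\). Gronwall's inequality gives \(\|p\|_\infty=O(T)\).

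On a set of positive measure, \(|a(t)-p_0|\le2\sqrt T\). By (ii), equality therefore holds in (1.2) at points \((\bar x(t),p(t)+a(t))\) tending to \((x_0,p_0)\). The left side of (1.2) is upper semicontinuous. The right side is continuous near \((x_0,p_0)\), because interiority confines the infimum to a bounded set of \(q\). So equality holds at \((x_0,p_0)\), a contradiction. □

The first two examples describe nonconvex systems that satisfy H5.

**EXAMPLE 1** Let \(k=1\), let \(U\) be the unit sphere of \(\mathbb R^m\), and let
\[
b=u^{\mathsf T}A_0(t,x)u,\qquad f=(u^{\mathsf T}A_i(t,x)u)_{i=1}^n .
\]
Assume that the symmetric matrices \(A_i\) are measurable in \(t\), and uniformly bounded and Lipschitz in \(x\) on the tube. Assume also that \(A_0(t,\bar x(t))\) has one eigenvalue \(\ge\delta\) and one \(\le-\delta\). Then H1–H3 hold.

So does H5, by the rank-one decomposition of Sturm & Zhang (2003). Indeed, a point \(v\in K\) has the form \(v_i=\operatorname{tr}(A_iX)\), where \(X\) is positive semidefinite, \(\operatorname{tr}X=1\) and \(\operatorname{tr}(A_0X)=0\). The traceless matrix \(X^{1/2}A_0X^{1/2}\) has zero diagonal in some orthonormal basis \(o_j\). The vectors \(y_j=X^{1/2}o_j\) satisfy
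\[
X=\sum_j y_jy_j^{\mathsf T},\qquad \sum_j|y_j|^2=1,\qquad y_j^{\mathsf T}A_0y_j=0 .
\]
Normalizing the nonzero \(y_j\) shows that \(v\in\operatorname{co}F\).

For a specific instance, take \(n=m=3\), \(\rho>0\) and
\[
f=(u_1u_3,\ u_2u_3,\ u_1^2+u_2^2),\qquad b=u_1^2-u_2^2-x_3u_3^2,\qquad h=x_3(T)-\rho x_3(0).
\]
Require \(x_1=x_2=0\) at both endpoints, and consider \(\bar x=0\), \(\bar u=(0,0,1)\).

The set \(F(0)\) contains \(0\) and \((0,0,1)\) but not their midpoint, so neither \(F\) nor \(G\) is convex. At the reference process \(\nabla_ub=0\) and \(\nabla_xb\ne0\). Hence the rank condition fails, as does the weak basic constraint qualification of Li & Ye (2018). Every \(v\in F(x)\) satisfies
\[
|v|^2=v_3\ge |x_3|/(1+|x_3|),\tag{3.3}
\]
so \(F\) is not pseudo-Lipschitz at \((0,0)\).

Theorem 3.1(a) applies. Condition (1.1) says that \(p_1=p_2=0\) and \(|q|\le-p_3\). The other conditions give \(\dot p_3=q\), \(p_3(0)=-\lambda\rho\) and \(p_3(T)=-\lambda\). Local optimality therefore requires
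\[
e^{-T}\le\rho\le e^T .
\]
These thresholds are exact, since (3.3) shows that the process is a strong local minimizer when both inequalities are strict. Maximization over feasible controls alone leaves \(q\) unrestricted and excludes no \(\rho>0\).

**EXAMPLE 2** Let \(f\) and \(b\) be affine in \(u\). Let \(U\) be a compact set containing every face of \(\operatorname{co}U\) of dimension at most \(k\). One may take a sphere if \(m>k\), or the edges of a cube if \(k=1\).

An extreme point of \(\{u\in\operatorname{co}U:b(t,x,u)=0\}\) cannot lie in the relative interior of a face of dimension greater than \(k\), since \(b\) would vanish on a segment of that face centred at the point (compare Dubins, 1962). All these extreme points thus belong to \(U\), and (3.1) follows.

The last two examples show that H5 must be imposed on a tube, and that the integrable bound in H3 is needed.

**EXAMPLE 3** Let \(n=k=1\), \(C=\mathbb R^2\), \(h=x(T)\) and
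\[
f=0,\qquad b=u_1+u_2x^2,\qquad U=([0,1]\times\{1\})\cup([-1,0]\times\{-1\}).
\]
The only state trajectory is \(\bar x=0\). Hypotheses H1–H4 hold, and \(G(t,0)=\{0\}\times[-1,1]\) is compact and convex, so there is no gap along \(\bar x\). However, (ii)–(iv) give \(q=0\), \(\dot p=0\), \(p(0)=0\) and \(p(T)=-\lambda\). This contradicts (i).

**EXAMPLE 4** Let \(n=m=k=1\), \(T=1\), \(C=\mathbb R^2\), \(h=x(0)\) and
\[
f=-u/t,\qquad b=u-x,\qquad U=[-1,1].
\]
Along any process \(tx(t)\) is constant, so \(\bar x=0\) is the only state trajectory. The set \(G\) is convex and \(b(t,0,U)=[-1,1]\). The rule would give \(\dot p=q=p/t\), \(p(1)=0\) and \(p(0)=\lambda\), and therefore \(p=0\) and \(\lambda=0\).

These data satisfy the hypotheses of Theorem 3.1 of de Pinho, Vinter & Zheng (2001) as printed. That statement thus needs an integrability condition, such as the one assumed temporarily in its proof. Together with their interiority hypothesis, that condition implies H3.

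Inequality constraints can be treated by slack variables, as in their paper. Let \((P')\) be \((P)\) with the additional constraint \(\psi(t,x,u)\le0\), where \(\psi\) takes values in \(\mathbb R^l\), and put \(H'=H+r\cdot\psi\).

**COROLLARY 3.3** Let \((\bar x,\bar u)\) be a strong local minimizer for \((P')\), with \(b\) and \(\psi\) of class \(C^1\) in \(x\). Assume the hypotheses of Theorem 3.1 for the constraint function \((b,\psi+w)\) and the control \((u,w)\in U(t)\times\mathbb R^l_+\). Then there are \(p\), \(\lambda\ge0\) and integrable \(q,r\) that satisfy (i) and (iv), satisfy (1.1) and (3.2) with \(H'\) in place of \(H\), and satisfy
\[
r(t)\le0,\qquad r(t)\cdot\psi(t,\bar x(t),\bar u(t))=0\quad\text{a.e.}
\]

*Proof.* Apply Theorem 3.1 with \(\bar w=-\psi(t,\bar x,\bar u)\). The Hamiltonian is \(H'+r\cdot w\). Maximization in \(u\) gives (1.1) for \(H'\), and maximization in \(w\ge0\) gives the last two conditions. □

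The unbounded slack variable does not conflict with H5, which bounds only the feasible velocities.

## 4. Proof of Theorem 3.1

Steps 1 and 2 show how to pass from convexified trajectories to true ones. Step 3 turns approximate stationarity for smoothed problems into an adjoint arc. Steps 4 and 5 produce approximately stationary points, according as convexification does not or does lower the cost. Null sets of times are discarded without comment.

**STEP 1 (Reductions).** Put \(\delta_0=\delta/(2\sqrt k)\), \(\bar h=h(\bar z)\) and \(g=(f,b)\). We may take \(h\) globally Lipschitz. Decrease \(\epsilon\) so that \(L_b\epsilon\le\delta_0\) and \((\bar x,\bar u)\) is minimizing among admissible processes with \(\|x-\bar x\|_\infty\le\epsilon\). Compose \(g(t,\cdot,u)\) with the projection onto \(\bar x(t)+\epsilon B\). Nothing changes inside the tube, and H2, as well as H5 or (d), now holds for all \(x\in\mathbb R^n\).

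We define maps \(g_i=(f_i,b_i)\), \(i\ge0\), with \(g_i(t,x)\in\operatorname{co}G(t,x)\).

- Let \(g_0(t,x)=g(t,x,\bar u(t))\).
- For \(1\le i\le2k\), let \(g_i(t,x)=\sum_{j=0}^k\alpha_{ij}(t)g(t,x,u_{ij}(t))\). By H3, the convex weights and the controls can be chosen measurably so that \(|f_i(t,\bar x(t))|\le c(t)\) and the vectors \(b_i(t,\bar x(t))\) are \(\pm\delta\) times the coordinate vectors.
- Enumerate the open balls of \(\mathbb R^{n+k}\) with rational centre and radius as \(O_i\), \(i>2k\). Choose a measurable \(u_i(t)\in U(t)\) with \(g(t,\bar x(t),u_i(t))\in O_i\) whenever this is possible, and \(u_i(t)=\bar u(t)\) otherwise. Let \(g_i(t,x)=g(t,x,u_i(t))\).

The points \(g_i(t,\bar x(t))\), \(i>2k\), are dense in \(G(t,\bar x(t))\). Each \(g_i\) has the Lipschitz constants of H2. Uniformly in \(x\), each \(f_i\) is integrably bounded and each \(b_i\) is bounded. Enlarge \(c\) so that \(c\ge1\) and \(|f_i(t,x)|\le c(t)\) for \(0\le i\le2k\) and all \(x\).

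Since \(|b_i(t,x)-b_i(t,\bar x(t))|\le\delta_0\), we have

\[
\max_{1\le i\le2k}q\cdot b_i(t,x)\ge\delta_0|q|\qquad\text{for all }x,q.\tag{4.1}
\]

In particular, \(\delta_0|q|\le2c(t)|p|\) for \(q\in Q(t,p)\). It follows that \(Q(t,p)\) and \(A(t,p)\) are compact and convex, and that every adjoint arc satisfies

\[
|\dot p|\le\ell|p|,\qquad \ell:=L_f+2L_bc/\delta_0\in L^1 .\tag{4.2}
\]

The last assertion of the theorem follows from (ii) and (iii). When \(b(t,\cdot,\bar u(t))\) is \(C^1\), we have \(A(t,p)=\operatorname{co}\partial_x(p\cdot f)+Q(t,p)b_x\). A measurable selection gives \(q\), and \(|q|\le2c|p|/\delta_0\) is integrable.

Adjoint arcs form a cone. It therefore remains to find an adjoint arc \(p\) and a number \(\lambda\ge0\), not both zero, that satisfy (iv).

**STEP 2 (Exact trajectories).** In this step we assume H5, so that \(K=\operatorname{co}F\subset c(t)B\). We claim that

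\[
d(v,K(t,x))\le 2c(t)|w|/\delta_0\qquad\text{for }(v,w)\in\operatorname{co}G(t,x).\tag{4.3}
\]

Let \(w\neq0\). By (4.1), the convex hull of \(g_1(t,x),\dots,g_{2k}(t,x)\) contains a point \((v_1,-\delta_0w/|w|)\), and \(|v_1|\le c(t)\). Then
\[
v_2=\frac{\delta_0v+|w|v_1}{\delta_0+|w|}\in K(t,x),\qquad v-v_2=\frac{|w|}{\delta_0}(v_2-v_1),
\]
which proves (4.3).

By H2 and (4.3), \(K(t,\cdot)\) is \(\ell(t)\)-Lipschitz. Its values are nonempty by (4.1). It is measurable in \(t\), by the projection theorem applied to the support function of \(F\). Since \(F\) is compact, \(\operatorname{cl}\operatorname{ext}K\subset F\). Put \(\Lambda=\exp\|\ell\|_1\).

**Lemma 4.1** Let \(s>0\) and \(Z=sB\subset\mathbb R^n\). Let \(e\mapsto x_e\) be continuous from \(Z\) to \(W^{1,1}\), with
\[
\int_0^Td(\dot x_e(t),K(t,x_e(t)))\,dt\le \frac s{2\Lambda}\qquad(e\in Z).
\]
Then there are \(e\in Z\) and a process \((y,u)\) such that
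\[
y(0)=x_e(0),\qquad y(T)=x_e(T)+e,\qquad\|y-x_e\|_\infty\le s .
\]

*Proof.* Let \(Y\) be the set of arcs with \(|\dot y|\le c\) that start in a fixed closed ball containing all the points \(x_e(0)\). It is convex, and compact in the uniform norm.

For \(z=(y,e)\in Y\times Z\), let \(w_z(t)\) be the point of \(K(t,y(t))\) nearest to \(\dot x_e(t)\). The map \(z\mapsto w_z\in L^1\) is continuous by dominated convergence. Lemma 2.4 gives a continuous map \(z\mapsto v_z\) with \(v_z(t)\in F(t,y(t))\) a.e. and \(\|v_z-w_z\|_w\le s/(2\Lambda)\).

Let \(P_Z\) be the projection onto \(Z\). By Schauder's theorem, the map
\[
(y,e)\mapsto\Big(x_e(0)+\int_0^{\,\cdot}v_{(y,e)},\ \ P_Z\big(y(T)-x_e(T)\big)\Big)
\]
has a fixed point \((y,e)\) in \(Y\times Z\). There \(\dot y\in F(t,y)\), so a measurable selection supplies \(u\). Moreover,
\[
|y(t)-x_e(t)|\le\frac s{2\Lambda}+\int_0^td(\dot x_e,K(\tau,y))\,d\tau\le\frac s\Lambda+\int_0^t\ell\,|y-x_e|\,d\tau .
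\]
Gronwall's inequality gives \(\|y-x_e\|_\infty\le s\). Hence \(y(T)-x_e(T)\) lies in \(Z\), and so equals \(e\). □

**STEP 3 (Smoothed problems).** This step and the next use only H1–H4. Fix \(M\ge2k\). Choose an integrable \(\mu=\mu_M\ge c\) and a number \(R_M\ge1\) such that \(|f_i|\le\mu\) and \(|b_i|\le R_M\) for \(i\le M\).

Let \(\Theta=\Theta_M\) consist of the pairs \(\theta=(a,\beta)\), where \(a\in\mathbb R^n\) and \(\beta=(\beta_0,\dots,\beta_M)\) is measurable, with \(\beta_i\ge0\) and \(\sum_i\beta_i=1\). This set is convex, and complete for the norm
\[
\|(a,\beta)\|=|a|+\int_0^T\mu\sum_i|\beta_i|\,dt .
\]
For \(0\le\gamma\le1/(M+1)\), let \(\Theta^\gamma\) be the subset on which every \(\beta_i\ge\gamma\) a.e. Let \(\beta^{i,\gamma}\) be the weight vector with \(i\)th entry \(1-M\gamma\) and all other entries \(\gamma\). Put \(\bar\theta=(\bar x(0),\beta^{0,0})\).

For \(\sigma>0\), let \(g_i^\sigma\) be the convolution of \(g_i\), in \(x\), with a smooth probability density supported in \(\sigma B\). Put \(g_i^0=g_i\). The Lipschitz constants, the bounds and the proof of (4.1) are unaffected. Write \(g^\sigma_\beta=\sum_i\beta_ig_i^\sigma\). Let \(x=x_\theta^\sigma\) solve \(\dot x=f^\sigma_\beta(t,x)\), \(x(0)=a\), and set
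\[
E^\sigma(\theta)=(x(0),x(T)),\qquad N^\sigma(\theta)=\int_0^T\mu\,|b^\sigma_\beta(t,x)|^2\,dt .
\]
Both maps are continuous on \(\Theta\), and \(x^0_{\bar\theta}=\bar x\). With \(\|x\|_{1,1}=|x(0)|+\|\dot x\|_1\), Gronwall's inequality gives

\[
\begin{gathered}
\|x^\sigma_\theta-x^\sigma_{\theta'}\|_{1,1}\le\kappa\|\theta-\theta'\|,\qquad
\|x^\sigma_\theta-x^0_\theta\|_{1,1}\le\kappa\sigma,\\
\big|N^\sigma(\theta)^{1/2}-N^0(\theta)^{1/2}\big|\le\kappa_M\sigma .
\end{gathered}\tag{4.4}
\]

Here \(\kappa\) depends only on \(\|L_f\|_1\), and \(\kappa_M\) is independent of \(\theta\) and \(\sigma\).

Let \(\sigma>0\) and \(v=(a',\beta')\in\mathbb R^n\times L^\infty\). Let \(y\) solve \(\dot y=D_xf_\beta^\sigma\,y+f^\sigma_{\beta'}\), \(y(0)=a'\), with coefficients evaluated along \(x^\sigma_\theta\). Put
\[
DE(\theta)v=(y(0),y(T)),\qquad DN(\theta)v=2\int_0^T\mu\,b^\sigma_\beta\cdot(D_xb^\sigma_\beta\,y+b^\sigma_{\beta'})\,dt .
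\]
These are the derivatives of \(E^\sigma\) and \(N^\sigma\) along segments of \(\Theta\). By dominated convergence, they are jointly continuous in \((\theta,v)\) for the norm \(\|\cdot\|\), as long as \(\beta'\) stays bounded in \(L^\infty\).

Given \(\theta\in\Theta^\gamma\), \(\xi\in\mathbb R^{2n}\) and \(\nu\ge0\), we call \((\theta,\xi,\nu)\) *\((\sigma,\gamma,\eta)\)-stationary* if

\[
\xi\cdot DE(\theta)(\theta'-\theta)+\tfrac12\nu\,DN(\theta)(\theta'-\theta)\ge-\eta\|\theta'-\theta\|\qquad(\theta'\in\Theta^\gamma).\tag{4.5}
\]

**Lemma 4.2** For infinitely many \(M\), let \((\theta_M,\xi_M,\nu_M)\) be \((\sigma_M,\gamma_M,\eta_M)\)-stationary. Suppose that
\[
\sigma_M\to0,\quad\|\theta_M-\bar\theta\|\to0,\quad\xi_M\to\xi,\quad\eta_M\|\mu_M\|_1\to0,\quad2MR_M\gamma_M\le\eta_M .
\]

1. There is an adjoint arc \(p\) with \((p(0),-p(T))=\xi\).
2. If \(\xi=0\), then \(\nu_M^2N^{\sigma_M}(\theta_M)\to0\) along a subsequence.
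3. Suppose also that \(\gamma_M=0\), and that there are \(\omega_M>0\) with
\[
\eta_M\|\mu_M\|_1/\omega_M\to0,\qquad\operatorname{meas}\{t:\min_i\beta_{M,i}(t)<\omega_M\}\to0 .
\]
Then \(p\) can be chosen flat.

*Proof.* We first fix \(M\) and omit it from the notation. Write \(\xi=(\xi^0,\xi^1)\) and \(x=x^\sigma_\theta\), and define along \(x\)
\[
q=-\nu\mu\,b_\beta^\sigma,\qquad-\dot p=pD_xf^\sigma_\beta+qD_xb^\sigma_\beta,\qquad p(T)=-\xi^1,\qquad H_i=p\cdot f_i^\sigma+q\cdot b_i^\sigma .
\]
Integrating the derivative of \(p\cdot y\) gives, for \(v=(a',\beta')\),
\[
\xi\cdot DE(\theta)v+\tfrac12\nu\,DN(\theta)v=(\xi^0-p(0))\cdot a'-\int_0^T\sum_i\beta'_iH_i\,dt .
\]
In (4.5), first vary the initial point, and then replace \(\beta\) by \(\beta^{i,\gamma}\) on an arbitrary measurable set. This yields

\[
|p(0)-\xi^0|\le\eta,\qquad\sum_j\beta_j^{i,\gamma}H_j\le\sum_j\beta_jH_j+2\eta\mu\quad\text{a.e.}\tag{4.6}
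\]

The first sum differs from \(H_i\) by at most \(2M\gamma(\mu|p|+R_M|q|)\le\eta(\mu|p|+|q|)\). The second is at most \(p\cdot\dot x\), because \(q\cdot b_\beta^\sigma\le0\). Hence

\[
H_i\le p\cdot\dot x+\eta\mu(2+|p|)+\eta|q|\qquad(i\le M).\tag{4.7}
\]

For large \(M\) we have \(\eta\le\delta_0/2\). Then (4.1) and (4.7) give

\[
|q|\le\frac2{\delta_0}\big[(c+|\dot x|)|p|+\eta\mu(2+|p|)\big].\tag{4.8}
\]

Now restore the index. By (4.4), \(x_M\to\bar x\) in \(W^{1,1}\). Along a subsequence, the \(L^1\) convergences \(\dot x_M\to\dot{\bar x}\), \(\eta_M\mu_M\to0\) and \(\beta_{M,0}\to1\) hold a.e. and are dominated. By (4.8), \(|\dot p_M|\le\varphi(1+|p_M|)\) for one integrable function \(\varphi\). After a further extraction, \(p_M\to p\) uniformly and \(\dot p_M\to\dot p\) weakly in \(L^1\). By (4.6), \((p(0),-p(T))=\xi\).

Fix \(t\) outside a null set. The sequences \(q_M(t)\) and \(\dot p_M(t)\) are bounded. Consider any subsequence along which \(q_M(t)\to q\) and \(-\dot p_M(t)\to\zeta\). For each fixed \(i\), (4.7) gives
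\[
p(t)\cdot f_i(t,\bar x(t))+q\cdot b_i(t,\bar x(t))\le p(t)\cdot\dot{\bar x}(t).
\]
By density, \(q\in Q(t,p(t))\).

Since \(\beta_{M,0}(t)\to1\), the vector \(-\dot p_M(t)\) differs by \(o(1)\) from the gradient at \(x_M(t)\) of the mollification of \(H(t,\cdot,p(t),q,\bar u(t))\). That gradient is an average of gradients at points tending to \(\bar x(t)\). Therefore
\[
\zeta\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),q,\bar u(t))\subset A(t,p(t)).
\]
It follows that \(d(-\dot p_M(t),A(t,p(t)))\to0\) a.e. As \(A\) has closed convex values, Mazur's lemma shows that \(p\) is an adjoint arc. This proves assertion 1.

If \(\xi=0\), then \(p=0\) by (4.2). From (4.8) and \(c+|\dot x_M|\le2\mu_M\) we obtain
\[
\nu_M^2N^{\sigma_M}(\theta_M)=\int_0^T\frac{|q_M|^2}{\mu_M}\,dt
\le\frac8{\delta_0^2}\Big[2\|p_M\|_\infty^2\,\|c+|\dot x_M|\|_1+\eta_M^2(2+\|p_M\|_\infty)^2\|\mu_M\|_1\Big].
\]
The right side tends to zero, which proves assertion 2.

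If \(\gamma_M=0\), then (4.6) gives \(\sum_j\beta_{M,j}(\max_iH_i-H_j)\le2\eta_M\mu_M\). Thus, outside the exceptional set in assertion 3,
\[
|H_i-H_0|\le2\eta_M\mu_M/\omega_M\qquad(i\le M).
\]
Choose the subsequence so that the right side tends to zero a.e. and the measures of the exceptional sets are summable. For a.e. \(t\), any limit \(q\) as above then satisfies \(p\cdot f_i+q\cdot b_i=p\cdot\dot{\bar x}\) at \((t,\bar x(t))\), for every \(i\). By density, \(p\) is flat. □

Call \(\theta\in\Theta_M\) *improving* if it belongs to \(\Theta^\gamma\) for some \(\gamma>0\) and
\[
N^0(\theta)=0,\qquad E^0(\theta)\in C,\qquad h(E^0(\theta))<\bar h .
\]

**STEP 4 (No improving points near \(\bar\theta\)).** Suppose that, for infinitely many \(M\), the point \(\bar\theta\) is not a limit of improving points. For such an \(M\), choose \(r\in(0,1/M)\) so that no improving point satisfies \(\|\theta-\bar\theta\|\le r\). Put
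\[
\eta=\frac1{M\|\mu\|_1},\qquad\tau=\frac{\eta r}8,\qquad D=\{(z,z^0):z\in C,\ z^0\ge h(z)\},
\]
\[
J^\sigma(\theta)=\big[d_D(E^\sigma(\theta),\bar h-\tau)^2+N^\sigma(\theta)\big]^{1/2}.
\]
We have \(J^0(\bar\theta)\le\tau\). Choose \(\gamma>0\) so small that \(2MR_M\gamma\le\eta\) and that \(\theta^\gamma=(\bar x(0),\beta^{0,\gamma})\in\Theta^\gamma\) satisfies
\[
\|\theta^\gamma-\bar\theta\|\le r/4,\qquad J^0(\theta^\gamma)<2\tau .
\]

Let \(X=\{\theta\in\Theta^\gamma:\|\theta-\bar\theta\|\le r\}\). A zero of \(J^0\) in \(X\) would be improving, so \(J^0>0\) on \(X\). The set \(X\) is weakly sequentially compact. Weak convergence in \(X\) implies uniform convergence of the trajectories, and the integrand of \(N^0\) is convex in \(\beta\). Thus \(J^0\) is weakly sequentially lower semicontinuous, and \(\min_XJ^0>0\). By (4.4), we can fix \(\sigma\in(0,1/M)\) such that \(J^\sigma>0\) on \(X\) and \(J^\sigma(\theta^\gamma)<2\tau\).

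Ekeland's principle gives \(\theta\in X\) that minimizes \(J^\sigma+\eta\|\cdot-\theta\|\) on \(X\), with
\[
J^\sigma(\theta)\le2\tau,\qquad\|\theta-\theta^\gamma\|\le2\tau/\eta=r/4 .
\]
In particular, \(\|\theta-\bar\theta\|\le r/2\). Let \((z,z^0)\) be a point of \(D\) nearest to \((E^\sigma(\theta),\bar h-\tau)\), and put
\[
\nu=1/J^\sigma(\theta),\qquad(\xi,-\lambda)=\nu\big[(E^\sigma(\theta),\bar h-\tau)-(z,z^0)\big].
\]
Then

\[
(\xi,-\lambda)\in N_D(z,z^0),\qquad|\xi|^2+\lambda^2+\nu^2N^\sigma(\theta)=1 .\tag{4.9}
\]

Replacing \(d_D\) by the distance to the fixed point \((z,z^0)\) gives a majorant of \(J^\sigma\) that agrees with it at \(\theta\). Differentiating this majorant along segments of \(\Theta^\gamma\) gives (4.5).

Let \(M\to\infty\) along a subsequence on which \((\xi_M,\lambda_M)\to(\xi,\lambda)\). The points \((z_M,z_M^0)\) tend to \((\bar z,\bar h)\), so \((\xi,-\lambda)\in N_D(\bar z,\bar h)\). Since \(h\) is Lipschitz, the intersection rule for normal cones gives
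\[
\lambda\ge0,\qquad\xi\in N_C(\bar z)+\lambda\partial h(\bar z).
\]
Lemma 4.2 provides an adjoint arc with \((p(0),-p(T))=\xi\). Its second assertion and (4.9) exclude \((\xi,\lambda)=0\). The theorem is proved in this case.

**STEP 5 (Improving points accumulate at \(\bar\theta\)).** In the remaining case, for every large \(M\) there is an improving point \(\hat\theta=(\hat a,\hat\beta)\) with \(\|\hat\theta-\bar\theta\|<\min\{1/M,\epsilon/\kappa\}\). The arc \(\hat x=x^0_{\hat\theta}\) satisfies \(\dot{\hat x}\in K(t,\hat x)\), lies strictly inside the tube and has cost below \(\bar h\). By optimality of \(\bar x\), there is \(r_0>0\) such that

\[
\text{no admissible process }(y,u)\text{ satisfies }\|y-\hat x\|_\infty\le r_0 .\tag{4.10}
\]

Under (d), the arc \(\hat x\) itself contradicts (4.10). Under (b), so does the process given by Lemma 4.1 with \(x_e\equiv\hat x\) and \(s=r_0\). We may therefore assume (a) or (c). Put \(S=C\) in case (a), and \(S=\{E^0(\hat\theta)\}\) in case (c).

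Choose \(\omega\in(0,1)\) such that every \(\hat\beta_i\ge2\omega\), and put \(\eta=\omega/(M\|\mu\|_1)\). Then choose positive numbers \(r\), \(s\) and \(\sigma\), in this order, so that
\[
r<\omega/M,\qquad\kappa r\le r_0/2,
\]
\[
(1+2\kappa+\kappa_M)s\le\eta r,\qquad(1+\kappa)s\le r_0/2,
\]
\[
\sigma\le s,\qquad\sigma\|\ell\|_1\le s/(2\Lambda).
\]
Let \(Z=sB\subset\mathbb R^n\). For \(\theta\in\Theta\) and \(e\in Z\), define
\[
J(\theta,e)=\big[d_S(E^\sigma(\theta)+(0,e))^2+N^\sigma(\theta)\big]^{1/2}.
\]

We apply Ekeland's principle in a space of continuous families, as in the proof of the mountain pass theorem in Aubin & Ekeland (1984). The space \(C(Z;\Theta)\) is complete for the uniform metric \(d_\infty\), and the function
\[
\Phi(\vartheta)=\max_{e\in Z}J(\vartheta(e),e)
\]
is continuous on it. By (4.4), the constant family \(\hat\theta\) satisfies \(\Phi\le\eta r\). Hence there is a family \(\vartheta\) such that

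\[
d_\infty(\vartheta,\hat\theta)\le r,\qquad\Phi(\vartheta')\ge\Phi(\vartheta)-\eta\,d_\infty(\vartheta',\vartheta)\quad\text{for all }\vartheta'.\tag{4.11}
\]

*We claim that \(\Phi(\vartheta)>0\).* Otherwise \(b^\sigma_\beta\) vanishes along each arc \(x_e=x^\sigma_{\vartheta(e)}\). The point \((f^0_\beta,b^0_\beta)(t,x_e(t))\in\operatorname{co}G(t,x_e(t))\) then satisfies \(|f^0_\beta-\dot x_e|\le L_f\sigma\) and \(|b^0_\beta|\le L_b\sigma\). By (4.3), \(d(\dot x_e,K(t,x_e))\le\ell\sigma\). Lemma 4.1 gives \(e\in Z\) and a process with
\[
(y(0),y(T))=E^\sigma(\vartheta(e))+(0,e)\in S\subset C,\qquad\|y-\hat x\|_\infty\le s+\kappa r+\kappa\sigma\le r_0 .
\]
This contradicts (4.10), and the claim is proved.

Where \(J(\theta,e)>0\), write \(z=E^\sigma(\theta)+(0,e)\) and put
\[
J^\circ(\theta,e;v)=\frac1{J(\theta,e)}\Big[d_S(z)\max_{\zeta\in\operatorname{co}\partial d_S(z)}\zeta\cdot DE(\theta)v+\tfrac12DN(\theta)v\Big].
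\]
This function is sublinear in \(v\). It is jointly upper semicontinuous while \(v\) stays bounded in \(\mathbb R^n\times L^\infty\). Along any segment of \(\Theta\) on which \(J(\cdot,e)>0\), the function \(J(\cdot,e)\) is Lipschitz and its derivative is a.e. at most \(J^\circ\).

Let \(Z_0\) be the compact set on which the maximum defining \(\Phi(\vartheta)\) is attained. *We claim that some \(e\in Z_0\) satisfies*

\[
J^\circ(\vartheta(e),e;\theta'-\vartheta(e))\ge-\eta\|\theta'-\vartheta(e)\|\qquad\text{for all }\theta'\in\Theta .\tag{4.12}
\]

Suppose not. By upper semicontinuity, \(Z_0\) is covered by finitely many relatively open sets \(V_j\subset Z\), with associated points \(\theta^j\in\Theta\), such that \(\|\theta^j-\vartheta(e)\|\) is bounded away from zero on \(V_j\) and
\[
J^\circ(\vartheta(e),e;v_j(e))<-\eta\quad\text{on }V_j,\qquad v_j(e):=\frac{\theta^j-\vartheta(e)}{\|\theta^j-\vartheta(e)\|}.
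\]
Take continuous functions \(\chi_j\ge0\), supported in \(V_j\), whose sum is at most \(1\) on \(Z\) and equals \(1\) on \(Z_0\). Put \(v=\sum_j\chi_jv_j\). This map is continuous, bounded in \(\mathbb R^n\times L^\infty\), and satisfies \(\|v(e)\|\le1\). By convexity, \(\vartheta+\tau v\in C(Z;\Theta)\) for small \(\tau>0\).

Sublinearity gives \(J^\circ(\vartheta(e),e;v(e))<-\eta\) on \(Z_0\). By upper semicontinuity and compactness, there are \(\eta'>\eta\) and an open neighbourhood \(V\) of \(Z_0\) such that
\[
J^\circ(\vartheta(e)+\tau v(e),e;v(e))\le-\eta'
\]
for all \(e\in V\) and all small \(\tau\ge0\). On \(Z\setminus V\), the values \(J(\vartheta(e),e)\) stay a fixed amount below \(\Phi(\vartheta)\). Consequently \(\Phi(\vartheta+\tau v)\le\Phi(\vartheta)-\eta'\tau\) for small \(\tau>0\). This contradicts (4.11) and proves (4.12).

Fix \(e\) as in (4.12), and put
\[
\theta_M=\vartheta(e),\qquad z_M=E^\sigma(\theta_M)+(0,e),\qquad\nu_M=1/J(\theta_M,e),\qquad\alpha_M=\nu_Md_S(z_M).
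\]
The expression
\[
\alpha_M\zeta\cdot DE(\theta_M)(\theta'-\theta_M)+\tfrac12\nu_MDN(\theta_M)(\theta'-\theta_M)+\eta\|\theta'-\theta_M\|
\]
is convex in \(\theta'\) and affine in \(\zeta\), and \(\operatorname{co}\partial d_S(z_M)\) is compact and convex. By (4.12) and the minimax theorem, a single \(\zeta_M\in\operatorname{co}\partial d_S(z_M)\) makes it nonnegative for all \(\theta'\in\Theta\). Thus \((\theta_M,\alpha_M\zeta_M,\nu_M)\) is \((\sigma,0,\eta)\)-stationary, and

\[
\alpha_M^2+\nu_M^2N^\sigma(\theta_M)=1 .\tag{4.13}
\]

By the choice of parameters, and because \(\mu\ge1\),
\[
\|\theta_M-\bar\theta\|\le\frac2M,\qquad\frac{\eta\|\mu\|_1}\omega=\frac1M,\qquad\operatorname{meas}\{t:\min_i\beta_{M,i}(t)<\omega\}\le\frac r\omega<\frac1M .
\]
Also \(\sigma\le s\to0\) as \(M\to\infty\), so \(z_M\to\bar z\). Pass to a subsequence on which \(\alpha_M\to\alpha\) and \(\zeta_M\to\zeta\). Lemma 4.2 gives a flat adjoint arc with
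\[
(p(0),-p(T))=\alpha\zeta .
\]
Its second assertion and (4.13) show that \(\alpha>0\). In particular, \(z_M\notin S\) for large \(M\).

In case (c), \(S\) is a singleton, so \(|\zeta_M|=1\). Then \(p\) is a nonzero flat adjoint arc, contrary to the hypothesis. Hence only the situation of Step 4 can occur.

In case (a), Lemma 2.2 gives \(\zeta\in N_C(\bar z)\) and \(|\zeta|=1\). Then \(p\ne0\), and (iv) holds with \(\lambda=0\). This completes the proof. □
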